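\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}

\title{The Limits of Circuit Covers for Monostationarity\\ in Multisite Phosphorylation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential and distributive $n$-site phosphorylation network is monostationary exactly when a certain bivariate polynomial is nonnegative on the positive quadrant. For two sites, Cai, Himmelmann and Ostermann compare the circuit covers that certify this property and propose them as a general strategy. We determine how far the strategy extends to more sites. The loss of a family of covers is the worst-case factor by which its circuit number inequalities must be relaxed to hold at all monostationary rate constants with ordered catalytic ratios. If the weights are chosen optimally for each vector of rate constants, then for $n\ge3$ the loss exceeds $1$ and lies between $\sqrt{n-2}$ and $\sqrt{2n-2}$. The best single cover with fixed weights has loss $\Theta(n^3)$, and exponentially many such covers are needed to reach loss $O(\sqrt n)$. For $n\ge 3$, all pure covers together have infinite loss.
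\end{abstract}

\section{Introduction}

A chemical reaction network with several steady states can act as a switch, and whether it has them depends on its reaction rate constants. Multisite phosphorylation is a standard test case for describing this dependence. For these networks, the rate constants that allow only one positive steady state, whatever the total amounts, are characterized by the nonnegativity of a polynomial \cite{CM,F22,F23}. We call such rate constants \emph{monostationary}.

The coefficients of this polynomial are symbolic, which makes sums of nonnegative circuit polynomials (SONC) \cite{IdW,PKC} a convenient certificate. A \emph{circuit cover} distributes the positive terms among simplices around the negative terms and yields explicit inequalities that imply monostationarity. Feliu, Kaihnsa, de Wolff and Y\"ur\"uk used one cover for two sites \cite{F22} and later gave a SONC condition for $n$ sites \cite{F23}. Cai, Himmelmann and Ostermann \cite{CHO} classified the 16 \emph{pure} covers for two sites, in which no coefficient is split. Together these certify about $98.5\%$ of their samples. They also studied \emph{weighted} covers, and suggested the comparison of covers as a strategy for other networks.

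In their setting only one coefficient is negative, so some weighted cover succeeds at every monostationary point \cite{MCW,Wang}. Feliu, Ferrer and Telek \cite{FFT} extend this exactness to polynomials with nonseparable signed support. For general polynomials it fails \cite[Ex.~5]{CS}, and quantitative gaps have been studied for symmetric forms \cite{MRTV}. These results do not settle the matter for phosphorylation. With $n$ sites, the $6n-1$ coefficients depend on only $3n$ parameters, and a hard polynomial matters only if rate constants realize it. To our knowledge, no lower bound for circuit covers in these networks has been published.

We measure a family of covers by its \emph{loss}, the factor by which its sufficient conditions must be relaxed to become necessary. We define the loss over rate constants with ordered catalytic ratios, which generalizes the assumption $a(\eta)>0$ in \cite{CHO}. For $n\ge3$ we prove the following bounds.
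\begin{center}
\begin{tabular}{lll}
Family of covers & Loss & \\ \hline
All weighted covers & larger than $1$, in $[\sqrt{n-2},\sqrt{2n-2}]$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
All pure covers & $\infty$ & Theorem \ref{thm:pure}\\
The best single fixed cover & $\Theta(n^3)$ & Theorem \ref{thm:single}\\
Any $s$ fixed covers & $\Omega(n^{5/2}/\log^2(2s))$ & Theorem \ref{thm:family}
\end{tabular}
\end{center}
In particular, for every $n\ge3$ there is a nonempty open set of monostationary rate constants whose polynomial has no SONC decomposition. The orders of growth in the table remain valid without the ordering assumption.

Section \ref{sec:prelim} introduces the network, covers and their loss. Section \ref{sec:limits} shows that we may construct examples from degenerate parameters. Sections \ref{sec:lower} and \ref{sec:upper} treat optimal weights, Section \ref{sec:pure} treats pure covers, and Section \ref{sec:fixed} treats fixed weights.

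\section{Preliminaries}\label{sec:prelim}

For polynomials $f$ and $g$, we write $f\ge g$ if the inequality holds on the positive orthant, and $f\succeq g$ if it holds coefficientwise. The coefficient of $f$ at the exponent $\alpha$ is $f_\alpha$. We separate the positive and negative terms as $f=f^+-f^-$.

\subsection{Multisite Phosphorylation}

For $n\ge2$, the $n$-site network consists of the reactions
\[
S_i+E\underset{\kappa_{6i+2}}{\overset{\kappa_{6i+1}}{\rightleftharpoons}}ES_i\xrightarrow{\kappa_{6i+3}}S_{i+1}+E,\qquad
S_{i+1}+F\underset{\kappa_{6i+5}}{\overset{\kappa_{6i+4}}{\rightleftharpoons}}FS_{i+1}\xrightarrow{\kappa_{6i+6}}S_i+F
\]
for $0\le i\le n-1$, with mass-action kinetics. A vector $\kappa\in\R^{6n}_{>0}$ is monostationary if no choice of total amounts of substrate, kinase $E$ and phosphatase $F$ admits two positive steady states. Starting from $c_0=1$, put
\[
u_i=\frac{\kappa_{6i+1}}{\kappa_{6i+2}+\kappa_{6i+3}}\,c_i,\qquad
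v_{i+1}=\frac{\kappa_{6i+3}}{\kappa_{6i+6}}\,u_i,\qquad
c_{i+1}=\frac{\kappa_{6i+5}+\kappa_{6i+6}}{\kappa_{6i+4}}\,v_{i+1}.
\]
We collect these numbers in a \emph{triple} of polynomials
\[
u=\sum_{i=0}^{n-1}u_ix^i,\qquad v=\sum_{i=1}^{n}v_ix^i,\qquad c=\sum_{i=0}^nc_ix^i,
\]
and set $u_n=v_0=0$. Every triple with positive coefficients and $c_0=1$ comes from some $\kappa$.

A triple with nonnegative coefficients is \emph{weakly ordered} if
\begin{equation}\label{eq:order}
u_iv_{k+1}\ge u_kv_{i+1}\qquad\text{for }0\le k<i\le n-1.
\end{equation}
It is \emph{ordered} if all its coefficients are positive and these inequalities are strict. In terms of rate constants, this says that the catalytic ratios satisfy $\kappa_6/\kappa_3<\kappa_{12}/\kappa_9<\dots<\kappa_{6n}/\kappa_{6n-3}$.

\subsection{Sums of Nonnegative Circuit Polynomials}

Let $V\subset\mathbb N^2$ be finite. A \emph{circuit} $C$ consists of two or three affinely independent \emph{vertices} in $V$ and an \emph{inner point} $\beta_C\in V$ in the relative interior of their convex hull. We denote the barycentric coordinates of $\beta_C$ by $\lambda_{C,\alpha}$.

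A \emph{weighted cover}, or simply a cover, assigns a weight $w_{C,\alpha}\ge0$ to each vertex $\alpha$ of each circuit $C$, such that $\sum_Cw_{C,\alpha}\le1$ for all $\alpha$. It is \emph{pure} if all weights are $0$ or $1$. Unlike \cite{CHO}, we allow unused points, which only strengthens our lower bounds. For $f$ supported on $V$, the sum of the circuit numbers at $\beta$ is
\[
\Theta_\beta(w,f)=\sum_{C:\,\beta_C=\beta}\ \prod_{\alpha}\left(\frac{w_{C,\alpha}f^+_\alpha}{\lambda_{C,\alpha}}\right)^{\lambda_{C,\alpha}},
\]
where $\alpha$ runs over the vertices of $C$. We say that $w$ \emph{$\gamma$-certifies} $f$ if
\begin{equation}\label{eq:cert}
f^-_\beta\le\gamma\,\Theta_\beta(w,f)\qquad\text{for all }\beta\in V.
\end{equation}
For a function $\varphi:\R^2\to\R$, write $\langle f,\varphi\rangle=\sum_\alpha f_\alpha e^{\varphi(\alpha)}$. We use the following known facts.

\begin{thm}[\cite{CS,MCW}]\label{thm:sonc}
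For $f$ supported on $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is SONC, that is, a sum of circuit polynomials and monomials that are nonnegative on $\R^2_{>0}$.
\item[(ii)] Some cover $1$-certifies $f$.
\item[(iii)] $\langle f,\varphi\rangle\ge0$ for every convex function $\varphi:\R^2\to\R$.
\end{enumerate}
They hold whenever $f\ge0$ and $f$ has at most one negative term.
\end{thm}

The equivalence of (i) and (ii) and the last assertion follow from \cite[Thms.~3 and 5]{MCW} and the circuit number criterion of \cite{IdW}. Condition (iii) is the description of the dual cone in \cite[Prop.~6]{CS}, whose inequalities say that the logarithm of a positive dual vector has a subgradient at each exponent. Applying the theorem to $\gamma f^+-f^-$ shows that some cover $\gamma$-certifies $f$ if and only if
\begin{equation}\label{eq:dual}
\langle f^-,\varphi\rangle\le\gamma\,\langle f^+,\varphi\rangle\qquad\text{for all convex }\varphi.
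\end{equation}

\subsection{Monostationarity and the Loss of Circuit Covers}

To a triple we associate the polynomial $p(x,y)=c(x)+Q(x)\,y+c(x)D(x)\,y^2$, where
\begin{align}
Q&=\sum_{i,j}\big((1+i-j)u_i+(1+j-i)v_i\big)c_j\,x^{i+j},\label{eq:Q}\\
D&=\sum_{i,k}(1+i-k)u_iv_k\,x^{i+k}
=\sum_{0\le k<i\le n-1}(i-k)(u_iv_{k+1}-u_kv_{i+1})\,x^{i+k+1}.\label{eq:D}
\end{align}
This is the polynomial $P_0$ of \cite[(14), (18)]{F23}. Minimizing $p/y$ over $y>0$ gives
\begin{equation}\label{eq:quad}
p\ge0\iff D\ge0\ \text{ and }\ Q+2c\sqrt D\ge0 .
\end{equation}

\begin{lemma}[\cite{F23}]
The vector $\kappa$ is monostationary if and only if $p\ge0$.
\end{lemma}

\begin{proof}
Let $p_1=u+v/x+(1+1/x)Dy$. By \cite[Prop.~3.3 and (14)]{F23}, $\kappa$ is monostationary if $p+zp_1>0$ for all $x,y,z>0$, and is not monostationary if $p+zp_1$ takes a negative value. If $p\ge0$, then $D\ge0$ and hence $p_1>0$. If $p$ is negative somewhere, take $z$ small.
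\end{proof}

From now on, $V$ is the set of $6n-1$ possible exponents of $p$. It consists of three rows:
\[
V=\{(i,0):0\le i\le n\}\cup\{(i,1):0\le i\le 2n\}\cup\{(i,2):2\le i\le 3n-2\}.
\]
A summand of \eqref{eq:Q} can be negative only if $|i-j|\ge2$. Hence $Q_m\ge0$ for all $m$ outside
\[
J=\{2,\dots,2n-2\}.
\]
The exponents of $D$ lie in $J$. For a weakly ordered triple we have $D\succeq0$, so negative coefficients of $p$ occur only on $J\times\{1\}$.

Let $\M_n$ be the set of nonnegative polynomials $p$ that come from ordered triples. We do not require $c_0=1$, because scaling $c$ only scales $p$. The \emph{loss} of a compact family $\W$ of covers is
\[
\Gamma(\W)=\inf\{\gamma\ge1:\text{ each }p\in\M_n\text{ is $\gamma$-certified by some }w\in\W\}\in[1,\infty].
\]
We write $\Gamma_n$ for the loss of the family of all covers. No rule for choosing weights as functions of $\kappa$ can do better than $\Gamma_n$. Condition \eqref{eq:cert} is closed in $(w,f)$, so replacing $\M_n$ by its closure $\overline{\M}_n$ in the space of coefficients does not change $\Gamma(\W)$.

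\begin{eg}
For $n=2$, the set $V$ is the hexagon of \cite{CHO}, and being ordered means $a(\eta)=\kappa_3\kappa_{12}-\kappa_6\kappa_9>0$. The only coefficient that can be negative is $Q_2=(u_1+v_1)c_1-u_0c_2-v_2c_0$, a positive multiple of their $b(\eta)$. Their sufficient conditions are instances of \eqref{eq:cert} with $\gamma=1$. Theorem \ref{thm:sonc} gives $\Gamma_2=1$.
\end{eg}

\section{Results}

Throughout this section $n\ge3$. Each lower bound comes from an explicit family of polynomials in $\overline{\M}_n$.

\subsection{Limits of Monostationary Rate Constants}\label{sec:limits}

Our examples are simplest when many parameters vanish. An arbitrary perturbation to positive parameters can destroy nonnegativity, so we first show that a suitable one preserves it.

\begin{lemma}\label{lem:limit}
Let $(u,v,c)$ be weakly ordered, with all $c_j>0$ and $p\ge0$. Then every neighborhood of $(u,v,c)$ contains a nonempty open set of ordered triples whose polynomials are nonnegative. In particular, $p\in\overline{\M}_n$.
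\end{lemma}

\begin{proof}
Increase $u_{n-1}$ and $v_1$ by a small $\varepsilon>0$, and call the new polynomial $\tilde p$. These two parameters occur only on the left of \eqref{eq:order}. So the new triple is weakly ordered, and no coefficient of $D$ decreases. The polynomial $Q$ increases by
\[
\varepsilon\sum_j c_j\big((n-j)x^{n-1+j}+jx^{1+j}\big),
\]
which has a positive coefficient at every $m\in J$. Thus $\tilde p\succeq p$, with strict inequality on $J\times\{1\}$. For small $\delta>0$, we therefore have $\tilde p_\alpha>(1-\delta)p_\alpha$ whenever $\alpha\in J\times\{1\}$ or $p_\alpha>0$.

These strict inequalities persist for the polynomial $p'$ of any ordered triple close enough to the new one. At all other exponents, $p'_\alpha\ge0=p_\alpha$. Hence $p'\succeq(1-\delta)p\ge0$.

It remains to see that such ordered triples exist. Condition \eqref{eq:order} says that the nonzero vectors $(v_{i+1},u_i)$ have nondecreasing polar angles in $[0,\pi/2]$. Replace the zero vectors by short vectors with compatible angles. Then perturb the angles so that they increase strictly within $(0,\pi/2)$.
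\end{proof}

Not being $\gamma$-certified by a compact family is an open condition. So if $1\le\gamma<\Gamma(\W)$, the lemma gives a nonempty open set of monostationary rate constants at which \eqref{eq:cert} fails for every $w\in\W$.

\subsection{The Best Weighted Cover}\label{sec:lower}

In a square $(1-g(x)y)^2$ with $g\succeq0$, all negative terms compete for the constant term. The same mechanism underlies the non-SONC square in \cite[Ex.~5]{CS}. We show that the network realizes it with $n-2$ negative terms. Three sites need a separate construction.

\begin{thm}\label{thm:lower}
We have $\Gamma_n\ge\sqrt{n-2}$ for $n\ge 3$, and $\Gamma_3\ge 31/19$. In particular, for every $n\ge3$ there is a nonempty open set of monostationary rate constants for which $p$ is not SONC.
\end{thm}

\begin{proof}
Let $R>1$. For $1\le i\le n-2$, put
\[
g_i=R^{-i^2},\qquad \rho_i=\frac{n-i+1}{n-i-1},\qquad u_i=\rho_ig_i,\qquad v_i=g_i/\rho_i .
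\]
Let all other $u_i$ and $v_i$ vanish, let $g=\sum_i g_ix^i$, and let $c$ have arbitrary positive coefficients. The $\rho_i$ exceed $1$ and increase with $i$. The right side of \eqref{eq:order} is nonzero only for $1\le k<i\le n-3$, and in this range $u_i/v_{i+1}=\rho_i\rho_{i+1}R^{2i+1}$ increases. So the triple is weakly ordered.

The bracket in \eqref{eq:Q} equals $u_i+v_i-(j-i)(u_i-v_i)$. It decreases in $j$ and equals $-2g_i$ at $j=n$. Hence $Q\succeq-2cg$. For $i>k$ and $t=\rho_i/\rho_k\ge1$, the pairs $(i,k)$ and $(k,i)$ together contribute
\[
\big(t+t^{-1}+(i-k)(t-t^{-1})\big)g_ig_k\ge2g_ig_k
\]
to the first sum in \eqref{eq:D}, and the pair $(i,i)$ contributes $g_i^2$. Hence $D\succeq g^2$ and $p\succeq c\,(1-gy)^2\ge0$. Applying Lemma \ref{lem:limit} and letting $c\to x^n$, we obtain
\begin{equation}\label{eq:square}
f=x^n\big(1-2g(x)y+D(x)y^2\big)\in\overline{\M}_n .
\end{equation}

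Set $\tau=(n-2)^{-1/2}$ and define a convex function by
\[
\varphi(n+\xi,h)=h\log\tau+\log R\cdot\max_{0\le r\le n}(2r\xi-r^2h).
\]
At the exponents $(n,0)$, $(n+i,1)$ and $(n+l,2)$ of $f$, the function $e^\varphi$ takes the values $1$, $\tau R^{i^2}$ and $\tau^2R^{l^2/2}$. Therefore
\[
\langle f^-,\varphi\rangle=2\sqrt{n-2},\qquad
\langle f^+,\varphi\rangle=1+\tau^2\sum_{i,k=1}^{n-2}(1+i-k)\frac{\rho_i}{\rho_k}R^{-(i-k)^2/2}.
\]
The second quantity tends to $2$ as $R\to\infty$. Now \eqref{eq:dual} gives $\Gamma_n\ge\sqrt{n-2}$.

For $n=3$, let $\sigma=3^{-1/4}$, $0<\theta<1$ and $0<\varepsilon<\sigma$. Put
\[
q_0=\tfrac12\varepsilon^5,\qquad q_2=\tfrac52\theta\varepsilon,\qquad q_3=\tfrac{8\theta}{3\sigma},\qquad q_4=3q_0+q_2 .
\]
For $N>0$, the triple
\[
u=N+\frac{q_3}2+Nx^2,\qquad v=\frac{x}{2N},\qquad c=\frac{q_0}N+x+\frac{q_4}Nx^2+x^3
\]
is weakly ordered. It has $D=x^3$ and
\[
Q=u_0(c_0-c_2x^2-2x^3)+u_2(3c_0x^2+2x^3+c_2x^4)+v_1(x^2+2c_2x^3+3x^4).
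\]
As $N\to\infty$, its polynomial tends to
\[
f=(x+x^3)(1+x^3y^2)+(q_0-q_2x^2-q_3x^3+q_4x^4)\,y .
\]
After substituting $x=t^2$, the function $Q+2c\sqrt D$ is a polynomial of degree $9$ in $t$. It tends to
\[
G(t)=q_0-q_2t^4+2t^5-q_3t^6+q_4t^8+2t^9 .
\]
The AM--GM inequality gives $q_2t^4\le\theta(q_0+2t^5)$ and $q_3t^6\le\theta(2t^5+2t^9)$. Using one of these at a time, we find for $t>0$ that
\[
G(t)\ge t^5\big(2(1-\theta)-\min\{q_3t,\,q_2/t\}\big)\ge t^5\big(2(1-\theta)-\sqrt{q_2q_3}\big).
\]
So $G>0$ on $[0,\infty)$ if $\varepsilon$ is small. Nearby polynomials of degree $9$ are then positive there as well. By \eqref{eq:quad} we have $p\ge0$ for large $N$, and Lemma \ref{lem:limit} yields $f\in\overline{\M}_3$.

Take $\varphi(i,h)=\max\{r\log\varepsilon,\,r\log\sigma\}$, where $r=2i-3h-2$. Then
\[
\langle f^-,\varphi\rangle=\frac{q_2}\varepsilon+q_3\sigma=\frac{31}6\,\theta,\qquad
\langle f^+,\varphi\rangle=2+2\sigma^4+\frac{q_0}{\varepsilon^5}+q_4\sigma^3=\frac{19}6+O(\varepsilon).
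\]
Letting $\varepsilon\to0$ and then $\theta\to1$ proves $\Gamma_3\ge31/19$. The last assertion follows from the remark after Lemma \ref{lem:limit}, with $\gamma=1$.
\end{proof}

\subsection{A Necessary Condition for Monostationarity}\label{sec:upper}

We next show that $\sqrt n$ is the correct order. The tool is an approximation of a log-convex function by a positive sum of exponentials. Approximations of this kind go back to Erd\H{o}s and K\H{o}v\'ari \cite{EK}. The proof below follows the equilibrium measure argument of potential theory.

Let $\psi:\R\to\R$ be convex and let $M\subset\mathbb Z$ be finite. For $m\in M$, a supporting line of $\psi$ at $m$ provides $a_m,x_m>0$ such that
\[
\chi_m(\xi)=a_mx_m^{\xi}\,e^{-\psi(\xi)}
\]
attains its maximum $1$ at $\xi=m$. As $\log\chi_m$ is concave, $\chi_m$ is nondecreasing to the left of $m$ and nonincreasing to the right of $m$.

\begin{lemma}\label{lem:potential}
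There is $\mu\in[0,1]^M$ such that $\sum_m\mu_m\chi_m(\xi)\ge1$ for all $\xi\in M$, and
\[
\sum_{m\le\xi}\mu_m\chi_m(\xi)\le1,\qquad \sum_{m\ge\xi}\mu_m\chi_m(\xi)\le1\qquad\text{for all }\xi\in\R .
\]
\end{lemma}

\begin{proof}
By Brouwer's fixed point theorem, some $\mu\in[0,1]^M$ satisfies
\[
\mu_k=\max\Big\{0,\ 1-\sum_{m\ne k}\mu_m\chi_m(k)\Big\}\qquad\text{for all }k\in M.
\]
Then $\sum_m\mu_m\chi_m(k)\ge1$, with equality if $\mu_k>0$. Given $\xi$, let $k\le\xi$ be maximal with $\mu_k>0$. If there is no such $k$, the sum over $m\le\xi$ vanishes. Otherwise, monotonicity bounds it by $\sum_{m\le k}\mu_m\chi_m(k)\le1$. The other sum is symmetric.
\end{proof}

\begin{thm}\label{thm:upper}
For $n\ge3$ we have $\Gamma_n\le\sqrt{2n-2}$. Moreover, for every monostationary $\kappa$, ordered or not, some cover $(1+\sqrt{4n-5})$-certifies $p$.
\end{thm}

\begin{proof}
Let $p\ge0$ and let $\varphi$ be convex. We verify \eqref{eq:dual}. Denote by $B_h^\pm$ the contribution of row $h\in\{0,1,2\}$ to $\langle p^\pm,\varphi\rangle$. Note that $B_0^-=0$.

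Apply Lemma \ref{lem:potential} with $\psi=\varphi(\cdot,1)$ and $M=J$. For a function $H$ on $\R_{>0}$, put $\Lambda(H)=\sum_m\mu_ma_mH(x_m)$. This functional is linear and monotone. It satisfies $\Lambda(x^\xi)\le2e^{\psi(\xi)}$ for all real $\xi$, and $\Lambda(x^\xi)\ge e^{\psi(\xi)}$ for $\xi\in J$. By \eqref{eq:quad} we have $Q^-\le Q^++2c\sqrt D$, so
\begin{equation}\label{eq:middle}
B_1^-\le\Lambda(Q^-)\le2B_1^++2\Lambda(c\sqrt D).
\end{equation}

Suppose that $H=\sum_\xi h_\xi x^{2\xi}$, with $h_\xi\ge0$ and all $\xi$ in an interval $I$. Let $\bar\chi_m=\sup_I\chi_m$ and $K_I=\sum_m\mu_m\bar\chi_m$. Since $\chi_m^2\le\bar\chi_m\chi_m$ on $I$, the Cauchy--Schwarz inequality gives
\begin{align}
\Lambda(\sqrt H)&=\sum_m\mu_m\Big(\sum_\xi h_\xi e^{2\psi(\xi)}\chi_m(\xi)^2\Big)^{1/2}\notag\\
&\le \Big(K_I\sum_\xi h_\xi e^{2\psi(\xi)}\sum_m\mu_m\chi_m(\xi)\Big)^{1/2}
\le\Big(2K_I\sum_\xi h_\xi e^{2\psi(\xi)}\Big)^{1/2}.\label{eq:root}
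\end{align}
We combine this with the convexity inequality $2\psi\big(\frac{i+k}2\big)\le\varphi(i,0)+\varphi(k,2)$.

Assume first that the triple is ordered, so that $D\succeq0$ and $B_2^-=0$. Take $H=x^{2j}D$ and $I=[j+1,j+n-1]$. For $m\le j+1$ we have $\bar\chi_m=\chi_m(j+1)$, so by Lemma \ref{lem:potential} these indices together contribute at most $1$ to $K_I$. The same holds for the indices $m\ge j+n-1$. Each of the $n-3$ integers in between contributes at most $1$. Hence $K_I\le n-1$, and \eqref{eq:root} yields
\begin{align*}
2\Lambda(x^j\sqrt D)&\le2\sqrt{2n-2}\,\Big(e^{\varphi(j,0)}\sum_lD_le^{\varphi(j+l,2)}\Big)^{1/2}\\
&\le\sqrt{2n-2}\,\Big(e^{\varphi(j,0)}+\sum_lD_le^{\varphi(j+l,2)}\Big).
\end{align*}
Multiply by $c_j$, sum over $j$ and insert the result into \eqref{eq:middle}. This gives
\[
B_1^-\le2B_1^++\sqrt{2n-2}\,(B_0^++B_2^+).
\]
The first claim follows because $2\le\sqrt{2n-2}$.

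For a general triple, let $T=cD$. We have $T^-\le T^+$ pointwise. The functional built from $\psi=\varphi(\cdot,2)$ and $M=\{2,\dots,3n-2\}$ therefore shows $B_2^-\le2B_2^+$. In \eqref{eq:middle}, use $c\sqrt D\le\sqrt{cT^+}$ and apply \eqref{eq:root} with $H=cT^+$ and $K_\R\le|J|=2n-3$. We obtain
\[
B_1^-+B_2^-\le2B_1^++2B_2^++2\sqrt{(4n-6)B_0^+B_2^+}.
\]
The number $\gamma=1+\sqrt{4n-5}$ satisfies $\gamma>2$ and $\gamma(\gamma-2)=4n-6$. So the last term is at most $\gamma B_0^++(\gamma-2)B_2^+$, and \eqref{eq:dual} holds.
\end{proof}

Circuit numbers thus also detect multistationarity. If no cover satisfies \eqref{eq:cert} with the applicable factor from Theorem \ref{thm:upper}, then $\kappa$ is not monostationary.

\subsection{Pure Covers}\label{sec:pure}

Pure covers perform well in the two-site experiments of \cite{CHO}. With more sites, no relaxation of their inequalities by a constant factor captures all monostationary rate constants.

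\begin{thm}\label{thm:pure}
For $n\ge3$, the family of all pure covers has infinite loss.
\end{thm}

\begin{proof}
It suffices to find $f\in\overline{\M}_n$ with two negative terms such that all circuits around them with vertices in the support of $f^+$ share a vertex. A pure cover gives this vertex to at most one circuit, so $\Theta_\beta(w,f)=0$ at some negative term $\beta$.

For $n\ge4$, take $f$ from \eqref{eq:square}. It has $n-2\ge2$ negative terms in the middle row, and $(n,0)$ is its only positive term outside the top row.

For $n=3$, take $u=1+x^2$, $v=x+x^3$ and $c=1+x+5x^2+6x^3$. Equality holds in \eqref{eq:order}, so $D=0$. Moreover,
\[
Q=1-x^2-2x^3+22x^4+6x^6=(1-x^2)^2+x^2(1-x)^2+20x^4+6x^6\ge0 .
\]
By Lemma \ref{lem:limit}, $f=c+Qy$ lies in $\overline{\M}_3$. Its top row is empty. The relevant circuits around $(2,1)$ and $(3,1)$ therefore lie in the middle row, and they all use $(0,1)$.
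\end{proof}

\subsection{Covers with Fixed Weights}\label{sec:fixed}

The weighted covers compared in \cite{CHO} have weights that do not depend on $\kappa$. To bound their loss, we embed a family of polynomials with independent coefficients into $\overline{\M}_n$. Put $L=\lfloor(n-2)/5\rfloor$.

\begin{lemma}\label{lem:embed}
Let $1\le j\le L$ and $t=j+L+1$. Let $q,d\succeq0$ be polynomials in $x$ with $\deg q\le L$, $\deg d\le2L$ and $q^2\le4d$. Then
\[
f=x^j\big(1-x^tq(x)\,y+x^{2t}d(x)\,y^2\big)\in\overline{\M}_n .
\]
\end{lemma}

\begin{proof}
The assumption $q^2\le4d$ gives $f\ge0$. For $N>0$, put
\[
u=\frac{x^{n-1}}{N^2}+\frac1N\sum_{i=0}^{2L}\frac{d_i\,x^{t+L+i}}{2L+1+i},\qquad
v=\frac xN+Nx^{j+1}+\sum_{k=0}^L\frac{q_k\,x^{t+k}}{L+k}.
\]
The exponents of $v$ lie in $[1,t+L]$ and those of $u$ lie in $[t+L,n-1]$, where $2\le t+L\le n-2$. So the right side of \eqref{eq:order} vanishes, and every summand of the first sum in \eqref{eq:D} is nonnegative. The products of $Nx^{j+1}$ with the sum in $u$ contribute exactly $x^{2t}d$, and all other products are $O(1/N)$. Hence $D\succeq x^{2t}d$, and $D\to x^{2t}d$ as $N\to\infty$.

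Write \eqref{eq:Q} as $Q=\sum_lc_lx^lQ^{(l)}$, where
\[
Q^{(l)}=\sum_{i=1}^{n-1}\big((1+i-l)u_i+(1+l-i)v_i\big)x^i .
\]
The coefficients of $Q^{(l)}$ at $x$ and $x^{n-1}$ are $lv_1$ and $(n-l)u_{n-1}$. For $l=j$, the large term $Nx^{j+1}$ of $v$ receives the factor $0$, and
\[
Q^{(j)}=-x^tq+r,\qquad r=jv_1x+\sum_i(1+i-j)u_ix^i\succeq0 .
\]
Here $r_1,r_{n-1}>0$, and $r\to0$ as $N\to\infty$.

Now fix $N$ and take $c_l=\delta^{|l-j|}$ with $\delta>0$ small. For $2\le m\le j$, the lowest power of $\delta$ in $Q_m$ comes from $l=m-1$ and has coefficient $(m-1)v_1>0$. For $j+n\le m\le2n-2$, it comes from $l=m-n+1$ and has coefficient $(2n-1-m)u_{n-1}>0$. So $Q_m\ge0$ for all $m$ outside $[j+1,j+n-1]$.

Within this interval, the coefficients of $Q$ and $x^jQ^{(j)}$ differ by $O(\delta)$. Since $x^i\le x+x^{n-1}$ for $1\le i\le n-1$, the term $x^jr$ absorbs this error. Thus $Q\ge-x^{j+t}q$. Together with $c\succeq x^j$, this gives $p\ge f\ge0$, so $p\in\overline{\M}_n$ by Lemma \ref{lem:limit}. Finally, $p\to f$ when $\delta\to0$ and then $N\to\infty$.
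\end{proof}

For integers $0\le a<m<b\le L$, write $m=\lambda a+(1-\lambda)b$. Let $C_j(a,m,b)$ be the circuit with vertices $(j,0)$, $(j+2t+2a,2)$, $(j+2t+2b,2)$ and inner point $(j+t+m,1)$. Its barycentric coordinates are $\frac12$, $\frac\lambda2$ and $\frac{1-\lambda}2$. For a cover $w$ and a circuit $C$, set
\[
\theta_C(w)=\prod_\alpha w_{C,\alpha}^{\lambda_{C,\alpha}} .
\]

\begin{thm}\label{thm:single}
Every cover $w$ satisfies $\Gamma(\{w\})\ge\frac{L}{3n}\binom{L+1}3$, and some cover satisfies $\Gamma(\{w\})\le108n^3$. Hence the best single cover has loss $\Theta(n^3)$.
\end{thm}

\begin{proof}
Suppose that $w$ $\gamma$-certifies all of $\overline{\M}_n$. Apply Lemma \ref{lem:embed} to $q=2x^m$ and $d=\lambda x^{2a}+(1-\lambda)x^{2b}$, which satisfy $q^2\le4d$ by AM--GM. The resulting polynomial is supported on $C=C_j(a,m,b)$, and \eqref{eq:cert} reads $2\le2\gamma\theta_C(w)$. There are $L\binom{L+1}3$ such circuits. Summing over them and using AM--GM again,
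\[
\frac L\gamma\binom{L+1}3\le\sum_C\theta_C(w)\le\sum_C\sum_\alpha\lambda_{C,\alpha}w_{C,\alpha}\le\frac{|V|}2<3n .
\]

For the upper bound we split the coefficients evenly, as in \cite{SdW}. Each point is a vertex of at most $\binom{|V|}2|V|\le108n^3$ circuits, so the constant weights $1/(108n^3)$ form a cover $w$. Let $p\ge0$, and let $\beta$ be the exponent of a negative term. Deleting all other negative terms keeps $p$ nonnegative. By Theorem \ref{thm:sonc}, some cover $w'$ then satisfies $p^-_\beta\le\Theta_\beta(w',p)$. As all weights of $w'$ are at most $1$, the right side is at most $108n^3\,\Theta_\beta(w,p)$.
\end{proof}

The upper bound did not use the ordering. One can also test several covers at once, as \cite{CHO} does with the 16 pure covers. Our last result limits what this gains.

\begin{thm}\label{thm:family}
For $n\ge3$, every family $\W$ of $s$ covers satisfies
\[
\Gamma(\W)\ge\frac{(L+1)^{5/2}}{256\,\lceil\log_2(2s)\rceil^2}.
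\]
In particular, families with loss $O(\sqrt n)$ have $2^{\Omega(n)}$ members.
\end{thm}

\begin{proof}
Put $k=\lceil\log_2(2s)\rceil$. If $3k>L+1$, the claimed bound is below $\sqrt{L+1}\le\sqrt{n-2}$, and Theorem \ref{thm:lower} applies. So assume $\nu=\lfloor(L+1)/k\rfloor\ge3$. We may assume that the loss is finite. Fix $\gamma>\Gamma(\W)$.

Consider the blocks $\{(i-1)\nu,\dots,i\nu-1\}\subseteq\{0,\dots,L\}$ for $1\le i\le k$, and the convex function
\[
\psi(\xi)=\sum_{i=1}^{k-1}\max\{0,\ \xi-i\nu+\tfrac12\}.
\]
It is affine on each block. Between two points of different blocks, it lies strictly below its chord.

Choose $a_i<m_i<b_i$ in the $i$th block for every $i$. Write $m_i=\lambda_ia_i+(1-\lambda_i)b_i$ and $C^{(i)}=C_1(a_i,m_i,b_i)$. We claim that some $w\in\W$ satisfies
\begin{equation}\label{eq:serve}
\theta_{C^{(i)}}(w)\ge\frac1{2\gamma}\qquad\text{for all }i.
\end{equation}
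To prove this, let $R>1$ and $\tau_i=R^{-\psi(m_i)}x^{m_i}$, and put
\[
q=\sum_i\tau_i,\qquad d=\sum_i\big(\lambda_iR^{-2\psi(a_i)}x^{2a_i}+(1-\lambda_i)R^{-2\psi(b_i)}x^{2b_i}\big).
\]
By AM--GM, $d\ge\sum_i\tau_i^2$. By the chord property, there is $\eta>0$, independent of $x$ and $R$, such that $\min\{\tau_i,\tau_{i''}\}\le R^{-\eta}\tau_{i'}$ whenever $i<i'<i''$. So at every $x>0$, all but two of the $\tau_i$ are at most $R^{-\eta}\max_i\tau_i$. It follows that $q\le(\sqrt2+kR^{-\eta})\sqrt d\le2\sqrt d$ for large $R$. Lemma \ref{lem:embed} with $j=1$ then gives a polynomial $f_R\in\overline{\M}_n$.

As $\W$ is finite, one $w\in\W$ $\gamma$-certifies $f_R$ for arbitrarily large $R$. The $i$th negative coefficient of $f_R$ has absolute value $R^{-\psi(m_i)}$. The circuits contributing to it are of the form $C_1(a,m_i,b)$ with $a,b\in\{a_1,b_1,\dots,a_k,b_k\}$. The circuit $C^{(i)}$ contributes $2\theta_{C^{(i)}}(w)R^{-\psi(m_i)}$. For every other circuit, $a$ and $b$ lie in different blocks. With $m_i=\lambda a+(1-\lambda)b$, its contribution is
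\[
O\big(R^{-\lambda\psi(a)-(1-\lambda)\psi(b)}\big)=o\big(R^{-\psi(m_i)}\big).
\]
Letting $R\to\infty$ in \eqref{eq:cert} proves \eqref{eq:serve}.

Now fix a cover $w$. All circuits $C=C_1(a,m,b)$ share the vertex $(1,0)$, and their other two vertices $\alpha_C,\alpha'_C$ lie in a set of $L+1$ points. By Cauchy--Schwarz,
\[
\sum_C\theta_C(w)\le\sum_C\sqrt{w_{C,(1,0)}}\,\sqrt{w_{C,\alpha_C}+w_{C,\alpha'_C}}\le\sqrt{L+1}.
\]
So at most $2\gamma\sqrt{L+1}$ of these circuits have $\theta_C(w)\ge1/(2\gamma)$. By AM--GM over the blocks, $w$ satisfies \eqref{eq:serve} for at most $(2\gamma\sqrt{L+1}/k)^k$ of the $\binom\nu3^k$ choices. Since $s\le2^k$, we conclude that
\[
\frac{4\gamma\sqrt{L+1}}k\ge\binom\nu3\ge\Big(\frac\nu3\Big)^3\ge\Big(\frac{L+1}{4k}\Big)^3 .
\]
Letting $\gamma\to\Gamma(\W)$ gives the stated bound.
\end{proof}

\section{Conclusion}

For dual phosphorylation, a monostationary point missed by the covers of \cite{CHO} can always be certified by better weights. From three sites on, this fails on an open set of rate constants. Optimal weights then lose a factor of order $\sqrt n$, the best fixed cover loses a factor of order $n^3$, and pure covers admit no finite bound. The examples behind the bound $\sqrt{n-2}$ are certified by the single square in $p\succeq c\,(1-gy)^2$, which suggests combining squares with circuits for larger networks.

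Three questions remain open. Our bounds on $\Gamma_n$ differ asymptotically by a factor $\sqrt2$. For families of polynomially many fixed covers, we only place the best loss between the orders $n^{5/2}/\log^2n$ and $n^3$. Finally, the loss is a worst-case quantity, and our results do not estimate the proportion of monostationary samples that covers miss under the uniform sampling of \cite{CHO}.

\end{document}
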